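# The least possible bias under a second-order Lipschitz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching upper and lower bounds are given for the bias in estimating functionals of a law on $[0,1]$ under the Lipschitz conditions which Maurer and Pontil introduced to study weighted areas under the ROC curve. Suppose that the sample size $n$ is large and the variance is at most $v/n$, where $v$ exceeds an absolute constant. Then the least bias which can be guaranteed for every such functional has order $(\ln t)^2/(nt)$, where $t=\min\{n,\ln(nv)\}$. The plug-in bias $1/n$ can therefore be reduced to $(\ln\ln n)^2/(n\ln n)$ at variance $O(1/n)$, and to $(\ln n/n)^2$ at unrestricted variance. Neither order can be improved.

## 1 Introduction

Many summaries of a ROC curve depend nonlinearly on the distribution of scores, and their plug-in estimators are then typically biased. When results from independent test sets are averaged, the variance decreases but the bias remains.

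Maurer and Pontil [1] analyse weighted areas under the ROC curve through a general theorem on statistical functionals. It assumes Lipschitz continuity in the Kolmogorov and Wasserstein metrics, and a bound on second differences by the product of a Wasserstein and a total variation distance. Their uniform bound is centred at the expectation of the plug-in estimator, and they bound the bias separately by $O(\sqrt{\ln n/n})$. We ask how small the bias can be made under the same hypotheses, for laws on $[0,1]$, if any estimator may be used.

Proposition 1 shows that the worst plug-in bias has order $1/n$. The main result, Theorem 2, limits every further improvement. For large $n$ and any $v\ge1$ it constructs a functional for which every estimator of variance at most $v/n$ has bias at least of order $(\ln t)^2/(nt)$, where $t=\min\{n,\ln(nv)\}$. In particular, no correction with polynomially bounded variance gains a power of $n$ on the whole class. No estimator at all guarantees the order $n^{-2}$, which is attainable for Bernoulli observations.

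Theorem 3 gives an estimator which attains this lower bound whenever $v$ exceeds an absolute constant.

The main difficulty lies in the second-order condition. The functional of Theorem 2 couples about $\ln t$ scales, and each of them alone uses up a constant part of the permitted second differences. We arrange that these contributions do not add up at any measure.

### 1.1 Related work

The second-order condition derives from the seminorms in [2]. The expectation of an estimator is a polynomial in the underlying law [3], so bias reduction is a problem of polynomial approximation. For the binomial model this is developed in [4]. Expansions of the plug-in bias for smooth functionals of measures appear in [5], and Proposition 1 is an elementary bound of that type. Recent debiasing methods in Banach spaces [6] exploit higher derivatives. That bias reduction can force large variance is shown in [7], and general inequalities are given in [8]. Jackson theorems in many variables appear in [9] and [10]. We know of no earlier determination of the least bias under the conditions of [1], with or without a variance constraint.

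Several tools are borrowed. The lower bound uses moment matching ([11], [12]), the counting of dimensions ([13], see also [10]), laws with equal low-order marginals [14], and Riesz products [15]. The upper bound uses Ingham's kernel [16] and the orthogonal polynomials of the Gamma–Poisson model [17]. Its allocation of noise to dyadic scales comes from differential privacy ([18], [19]), where a squared logarithm also arises in the estimation of distribution functions [20].

### 1.2 Notation

$\mathcal P_1$ is the set of probability measures on $[0,1]$, and Leb is the uniform law. For a signed measure $a$ of total mass zero we write
$$\|a\|_1=\int_0^1|a[0,x]|\,dx,\qquad \|a\|_\infty=\sup_x|a[0,x]|,\qquad \|a\|_{TV}=|a|[0,1].$$
These give the Wasserstein, Kolmogorov and total variation metrics $d_1,d_\infty,d_{TV}$.

An estimator $T$ is a possibly randomized function of an iid sample of size $n$, integrable under every $\mu\in\mathcal P_1$. We set
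$$\operatorname{bias}(T,f)=\sup_{\mu\in\mathcal P_1}|\mathbb E_\mu T-f(\mu)|.$$
The empirical measure is $\hat\mu$. The letters $c,C$ and the relation $\asymp$ involve positive absolute constants, unless stated otherwise.

## 2 Bias under Lipschitz conditions

Let $\mathcal F$ be the set of $f:\mathcal P_1\to\mathbb R$ which satisfy, for all $\mu,\mu',\nu,\nu'\in\mathcal P_1$ and $\lambda\in[0,1]$,
$$|f(\mu)-f(\nu)|\le d_1(\mu,\nu)\tag{b}$$
and
$$\begin{aligned}\big|&f(\lambda\mu+(1-\lambda)\nu)-f(\lambda\mu+(1-\lambda)\nu')\\&-f(\lambda\mu'+(1-\lambda)\nu)+f(\lambda\mu'+(1-\lambda)\nu')\big|\le\lambda(1-\lambda)\,d_1(\nu,\nu')\,d_{TV}(\mu,\mu').\end{aligned}\tag{c}$$
These are conditions (b) and (c) of [1, Theorem 7] with unit constants. Condition (a) there, Lipschitz continuity in $d_\infty$, follows from $d_1\le d_\infty$.

For an interpretation, let the positive scores be uniform on $[0,1]$ and let $\mu$ be the law of the negative scores. Then $d_1$ is the area between two ROC curves. For atomless $\mu$ the area with weight $W$ equals
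$$\int_0^1K(\mu[0,x])\,dx,\qquad K(u)=\int_0^uW.\tag{1}$$
This expression defines a member of $\mathcal F$ if $\|W\|_\infty\le1$ and $\|W\|_{Lip}\le1$.

### 2.1 The plug-in estimator

**Proposition 1** *For every $n$,*
$$\frac1{4n}\le\sup_{f\in\mathcal F}\operatorname{bias}(f(\hat\mu),f)\le\frac1n .$$

For $f\in\mathcal F$ and scores in $[0,1]$, the uniform bound of [1, Theorem 7] can therefore be centred at the true value of the functional at a cost of $1/n$.

### 2.2 Arbitrary estimators

For $v\in[1,\infty]$ put
$$t=\min\{n,\ln(nv)\}.$$

**Theorem 2** *There are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $v\in[1,\infty]$ there is $f\in\mathcal F$ such that every estimator with $\operatorname{Var}_{\rm Leb}T\le v/n$ satisfies*
$$\operatorname{bias}(T,f)\ge c\,\frac{(\ln t)^2}{nt}.$$

**Theorem 3** *There are $C,n_0$ and $v_0\ge1$ with the following property. For every $n\ge n_0$, $v\in[v_0,\infty]$ and $f\in\mathcal F$ there is an estimator with*
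$$\sup_\mu\mathbb E_\mu(T-f(\mu))^2\le\frac vn\qquad\text{and}\qquad\operatorname{bias}(T,f)\le C\,\frac{(\ln t)^2}{nt}.$$

Define
$$\beta(n,v)=\sup_{f\in\mathcal F}\ \inf\Big\{\operatorname{bias}(T,f):\ \sup_\mu\operatorname{Var}_\mu T\le v/n\Big\}.$$

**Corollary 4** *For large $n$ and all $v\in[v_0,\infty]$ we have $\beta(n,v)\asymp(\ln t)^2/(nt)$. In particular*
$$\beta(n,v_0)\asymp\frac{(\ln\ln n)^2}{n\ln n},\qquad\beta(n,\infty)\asymp\Big(\frac{\ln n}{n}\Big)^2 .$$

**Remarks.**

1. The first order persists for $v_0\le v\le n^A$, with constants depending on $A$. For fixed $0<\epsilon<1$, a guaranteed bias of $n^{-1-\epsilon}$ requires $\ln v\ge c_\epsilon n^\epsilon(\ln n)^2$.

2. The second order is a sharp Jackson theorem. It is the worst error in uniformly approximating members of $\mathcal F$ by polynomials $\mu\mapsto\int T\,d\mu^n$.

3. For the particular functionals (1), replace $K$ by its best polynomial approximation of degree $n$. Jackson's theorem then gives an estimator of bias $O(n^{-2})$. By Theorem 2, this cannot be deduced from conditions (a), (b) and (c) alone.

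4. The functional in Theorem 2 depends on $n$ and $v$. Constants are not optimized, and no claim is made about computational cost.

## 3 Proofs

Four technical lemmas are proved in the appendix. After Section 3.1 we assume that $n$, and hence $t\ge\ln n$, is sufficiently large.

### 3.1 Martingales of measures

**Lemma 5** *Let $f\in\mathcal F$. On the simplex of laws supported by a given finite set, $f$ is continuously differentiable, with*
$$|Df(\kappa)a|\le\|a\|_1,\qquad|f(\kappa+a)-f(\kappa)-Df(\kappa)a|\le\tfrac12\|a\|_1\|a\|_{TV}.$$
*If $\kappa_0,\dots,\kappa_M$ is a $\mathcal P_1$-valued martingale with increments $a_i$, then*
$$|\mathbb Ef(\kappa_M)-\mathbb Ef(\kappa_0)|\le\tfrac12\sum_i\mathbb E\|a_i\|_1\|a_i\|_{TV}.$$

**Proof.** (Proposition 1) The increments $(\delta_{X_i}-\mu)/n$ lead from $\mu$ to $\hat\mu$, so Lemma 5 gives the upper bound. The functional $(\int x\,d\mu-1/2)^2$ belongs to $\mathcal F$ and has plug-in bias $1/(4n)$ at $(\delta_0+\delta_1)/2$. ∎

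### 3.2 Two mixtures with equal moments

Functions in this and the next subsection have period one. Set
$$m=\Big\lfloor\frac{\log_2t}{40}\Big\rfloor,\quad\rho=\frac1{2\sqrt m},\quad r=\Big\lceil\frac{60t}m\Big\rceil,\quad s=\frac\rho{75r},\quad J=\ln t,\quad\alpha=\sqrt{\frac tn},$$
and, for $1\le j\le m$,
$$V=\lceil16^{-2m}t\rceil,\qquad D_j=16^jV,\qquad Q_j=\lceil74r/D_j\rceil.$$
Then
$$s^2\asymp m/t^2,\qquad D_m\le2t\,16^{-m}\le r,\qquad Q_j\le e^J,\qquad\rho/(Q_jD_j)\ge s.\tag2$$

We use the following fact twice. Suppose a finite set has more points than the dimension of a space of functions containing the constants. Then it carries two laws with disjoint supports which agree on that space. To obtain them, normalize the positive and negative parts of a nonzero annihilating measure.

*Within a scale.* Choose a maximal set $\mathcal Z_j\subset\{1,\dots,Q_j\}^{D_j}$ whose distinct members satisfy
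$$\frac1{D_j}\sum_i\min\{|z_i-z_i'|,J\}>1.\tag3$$
For a given $z$, the number of $z'$ violating (3) is at most
$$\Big(e\sum_{|k|<Q_j}e^{-\min\{|k|,J\}}\Big)^{D_j}\le(5e)^{D_j}.$$
Hence
$$|\mathcal Z_j|\ge\Big(\frac{Q_j}{5e}\Big)^{D_j}>\Big(\frac{2er}{D_j}\Big)^{D_j}\ge\binom{r+D_j}{D_j}.$$
So there are laws $\pi_j^0,\pi_j^1$ on disjoint sets $\mathcal Z_j^0,\mathcal Z_j^1\subset\mathcal Z_j$ with equal moments up to degree $r$.

*Across scales.* Let $H=\sum_{i\le m/10}\binom mi\le2^{0.47m}$. A maximal subset of $\{0,1\}^m$ with Hamming distances exceeding $m/10$ has at least $2^m/H>H$ points. It therefore carries two laws, with disjoint supports $\mathcal C_0,\mathcal C_1$, which have the same marginals on every set of at most $m/10$ coordinates.

For $\iota\in\{0,1\}$ define a law $\Pi_\iota$ of $\mathbf z=(z^1,\dots,z^m)$ as follows. Draw a word $b$ from the law on $\mathcal C_\iota$, and then draw the $z^j\sim\pi_j^{b_j}$ independently.

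A monomial of total degree at most $mr/10$ has degree above $r$ in at most $m/10$ of the blocks $z^j$. Its conditional expectation depends only on the corresponding bits of $b$. Thus $\Pi_0$ and $\Pi_1$ have equal moments up to degree $6t$.

*Densities.* The Fejér kernel $K_D(x)=(\sin(\pi Dx)/(D\sin\pi x))^2$ has degree $D-1$. Its translates by $i/D$ form a partition of unity which interpolates at these points. Put
$$u_{j,z}(x)=\frac\rho{Q_j}\cos(8\pi D_jx)\sum_{i=1}^{D_j}z_iK_{D_j}(x-i/D_j).$$
Then $|u_{j,z}|\le\rho$ and $u_{j,z}(i/D_j)=\rho z_i/Q_j$. The frequencies of $u_{j,z}$ satisfy $3D_j<|k|<5D_j$.

Writing $u_j=u_{j,z^j}$, define
$$p_{\mathbf z}=\prod_{j=1}^m(1+u_j),\qquad d\mu_{\mathbf z}=(1+\alpha(p_{\mathbf z}-1))\,dx.$$
Every nonempty product of distinct $u_j$ has mean zero. Hence, for constants $a,a'$ and $l\le m$,
$$\int\prod_{j\le l}(a+a'u_j)=a^l.\tag4$$
In particular $\mu_{\mathbf z}\in\mathcal P_1$.

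**Lemma 6** *The densities $L_\iota$ of the mixtures $\int\mu_{\mathbf z}^n\,d\Pi_\iota$ satisfy $\|L_1-L_0\|_2\le4e^{-3t}$.*

**Proof.** The density $L_{\mathbf z}$ of $\mu_{\mathbf z}^n$ is a polynomial in $\mathbf z$. For complex $\zeta$ with $|\zeta|=2$, (4) gives $\int p_{\zeta\mathbf z}=1$ and
$$\int|p_{\zeta\mathbf z}|^2\le\int\prod_j(1+4\rho^2+2u_j\operatorname{Re}\zeta)=(1+4\rho^2)^m\le e.$$
Therefore $\|L_{\zeta\mathbf z}\|_2^2\le(1+2\alpha^2)^n\le e^{2t}$. By Cauchy's formula, the homogeneous part of $L_{\mathbf z}$ of degree $k$ has norm at most $2^{-k}e^t$. The parts with $k\le6t$ cancel in $L_1-L_0$. The others contribute at most $4\cdot2^{-6t}e^t\le4e^{-3t}$. ∎

It remains to separate the mixtures by a member of $\mathcal F$. Let $F$ be a smooth function of finitely many Fourier coefficients of a signed measure $\sigma$. We write $F'(x)$ for its derivative at $\sigma$ in the direction $\delta_x$, and $F''(x,y)$ for its second derivative in the directions $\delta_x,\delta_y$.

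**Proposition 7** *There is such a function $F$ with*
$$|\partial_xF'(x)|\le C,\qquad|\partial_xF''(x,y)|\le C$$
*for all finite signed measures $\sigma$ and all $x,y$, and with $F(p_{\mathbf z})=\iota\,ms^2$ on the support of $\Pi_\iota$.*

**Proof.** (Theorem 2) Set
$$f(\mu)=c\,\alpha^2F\big({\rm Leb}+(\mu-{\rm Leb})/\alpha\big).$$
For signed measures $a,a'$ of mass zero, integration by parts gives
$$\Big|\int f'\,da\Big|\le cC\|a\|_1,\qquad\Big|\iint f''\,da\,da'\Big|\le cC\|a\|_1\|a'\|_{TV}.$$
Integrating over segments and parallelograms shows that $f\in\mathcal F$ if $c$ is small. Its values on the two mixtures differ by
$$\Delta=c\,\alpha^2ms^2\asymp\frac{(\ln t)^2}{nt}.$$

We may assume that $T$ has bias at most one. After conditioning on the unordered sample, we may also assume that it is symmetric and nonrandomized. We claim that its standard deviation under Leb is at most $e^{2t}/n$.

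If $t=\ln(nv)$, this follows from the variance assumption. If $t=n$, let $\mu_S$ be the empirical measure of $(x_i)_{i\in S}$. The polarization identity reads
$$T(\mathbf x)-f({\rm Leb})=\frac1{n!}\sum_{\emptyset\ne S\subset\{1,\dots,n\}}(-1)^{n-|S|}|S|^n\big(\mathbb E_{\mu_S}T-f({\rm Leb})\big).$$
It gives $|T-f({\rm Leb})|\le2(2e)^n\le e^{2n}/n$, which proves the claim.

By Cauchy–Schwarz and Lemma 6,
$$\Delta-2\operatorname{bias}(T,f)\le\int(T-\mathbb E_{\rm Leb}T)(L_1-L_0)\le\frac{4e^{-t}}n\le\frac\Delta2 .\qquad∎$$

### 3.3 Proof of Proposition 7

*Reading one scale.* Fix two smooth even real multipliers. The first equals one on $[-1,1]$ and vanishes for $|\xi|\ge2$. The second equals one for $2\le|\xi|\le6$ and vanishes for $|\xi|\le1$ and $|\xi|\ge7$. Evaluated at $k/D_j$, they give the Fourier coefficients of kernels $B_j^0$ and $A_j^0$ respectively. Set
$$A_j(x)=A_j^0(x)\big(1-\sqrt2\cos28\pi D_jx\big),\qquad B_j(x)=B_j^0(x)\big(1+\sqrt2\cos28\pi D_jx\big).$$

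Let $p_{<j}=\prod_{i<j}(1+u_i)$. The frequencies of $p_{<j}$, of $p_{<j}u_j$ and of the rest of $p_{\mathbf z}$ have moduli below $D_j$, between $2D_j$ and $6D_j$, and above $32D_j$ respectively. The cosine factors only add frequencies between $7D_j$ and $21D_j$. Consequently
$$B_j*p_{\mathbf z}=p_{<j},\qquad A_j*p_{\mathbf z}=p_{<j}u_j.\tag5$$

The purpose of the cosine factors is the following cancellation. Here $\langle\cdot\rangle_j$ denotes the average over $\xi=i/(64D_j)$, $1\le i\le64D_j$.

**Lemma 8** *There are functions $\omega_j\ge0$ with $\sum_j\omega_j(x,y)\le C$ and the following property. Let $W$ be $V$-Lipschitz with values in $[0,1]$. Let $\Phi(\xi,x)$ be one of $A_j(\xi-x)$, $B_j(\xi-x)$ and $A_j(\xi-x)-u_{j,z}(\xi)B_j(\xi-x)$, where $z\in\mathcal Z_j$. Then*
$$D_j^{-2}\big|\partial_x\langle W\,\Phi(\cdot,x)\Phi(\cdot,y)\rangle_j\big|\le\omega_j(x,y).$$

*Damping.* Lemma 8 controls sums of quadratic forms. To compose such forms with nonlinear functions we also need small gradients, even when $\sigma$ has spikes. We therefore let a spike at one scale damp that scale and all finer ones in its neighbourhood.

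Let $\eta_l$, $1\le l\le V$, be the piecewise linear partition of unity with nodes $l/V$. Put $h_j=2^{2m-j}/V$ and
$$a_{j,l}=\frac{\langle\eta_l\,((A_j*\sigma)^2+(B_j*\sigma)^2)\rangle_j}{h_j^2D_j},\qquad S_{j,l}=\sum_{i\le j}a_{i,l},\qquad W_j=\sum_le^{-S_{j,l}}\eta_l.$$
The discrepancy between $\sigma$ and $z\in\mathcal Z_j$ is
$$E_{j,z}=D_j^{-2}\big\langle W_j\,(A_j*\sigma-u_{j,z}\,(B_j*\sigma))^2\big\rangle_j .$$
Two further functionals detect measures for which it is uninformative:
$$Z=\frac1V\sum_l(1-e^{-S_{m,l}}),\qquad Y_j=\frac1{D_j}\sum_{i=1}^{D_j}\frac1{(B_j*\sigma)(i/D_j)^2+J^{-3}} .$$

**Lemma 9** *For all $\sigma,x,y$:*

*(i) $|E_{j,z}'|\le Ch_j/D_j$ and $|\partial_xE_{j,z}'|\le Ch_j$.*

*(ii) $\sum_j\max_z|\partial_xE_{j,z}''(x,y)|\le C$.*

*(iii) If $X$ is $Z$ or $Y_j$, then $|X'|\le CJ^6$, $|\partial_xX'|\le CJ^6D_m$ and $|\partial_xX''|\le CJ^6D_m^2$.*

*Values on the mixtures.* Let $\sigma=p_{\mathbf z}$. Then $E_{j,z^j}=0$ by (5).

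For $|u|\le1/2$ we have $(1+u)^{-2}\le1-2u+8u^2$. Thus $p_{<j}^{-2}\le\prod_{i<j}(1+8\rho^2-2u_i)$. This product has degree below $D_j$, so its average over the points $i/D_j$ equals its integral. By (4), $Y_j\le e^2<8$.

Similarly $\langle p_{<j}^2(1+u_j^2)\rangle_j\le(1+\rho^2)^m\le2$, and therefore
$$Z\le\frac1V\sum_lS_{m,l}\le\sum_j\frac2{Vh_j^2D_j}\le4^{-m}\le\frac1{4J}.$$

*Uniqueness.* Put $s_0=s/200$. We claim that, for fixed $j$, the closed sets
$$\mathcal K_{j,z}=\{\sigma:\ 2JZ\le1,\ Y_j\le16,\ E_{j,z}\le s_0^2\},\qquad z\in\mathcal Z_j,$$
are disjoint.

Suppose that $\sigma$ lies in those of $z\ne z'$. Write $\operatorname{av}$ for the average over the points $i/D_j$, let $w=B_j*\sigma$, and let $d(i/D_j)=\min\{|z_i-z_i'|,J\}$. Since $\operatorname{av}\eta_l=1/V$, we have $\operatorname{av}(1-W_j)\le Z$. So (3) gives $\operatorname{av}(W_jd)\ge1/2$. By Cauchy–Schwarz,
$$\tfrac14\le Y_j\operatorname{av}\big(W_j(w^2+J^{-3})d^2\big)\le16\big(\operatorname{av}(W_jw^2d^2)+1/J\big).$$
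Hence $\operatorname{av}(W_jw^2d^2)\ge1/80$. The triangle inequality and (2) now give
$$4s_0^2\ge D_j^{-2}\langle W_jw^2(u_{j,z}-u_{j,z'})^2\rangle_j\ge\frac{s^2}{64}\operatorname{av}(W_jw^2d^2)\ge\frac{s^2}{5120}.$$
This contradicts $4s_0^2=s^2/10000$ and proves the claim.

*The functional.* Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Define
$$U_j^\iota=\chi(2JZ)\,\chi(Y_j/16)\sum_{z\in\mathcal Z_j^\iota}\chi(E_{j,z}/s_0^2),$$
$$F=ms^2\sum_{b\in\mathcal C_1}\chi\Big(20\Big(1-\frac1m\sum_jU_j^{b_j}\Big)\Big).$$
By the claim, $U_j^0+U_j^1\le1$. Distinct words of $\mathcal C_0\cup\mathcal C_1$ differ in more than $m/10$ places, so at most one of them satisfies $m^{-1}\sum_jU_j^{b_j}\ge19/20$. At $p_{\mathbf z}$ this average equals one for the word from which $\mathbf z$ was drawn. Thus $F$ has the required values.

The same disjointness shows that, near any $\sigma$, at most one word $b$ and one $z^j$ for each $j$ contribute. Locally, therefore, $F=ms^2\Psi$, where $\Psi$ is a smooth function of the $2m+1$ arguments
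$$2JZ,\qquad Y_j/16,\qquad E_{j,z^j}/s_0^2 .$$
All first and second partial derivatives of $\Psi$ are bounded by $C$. Its first derivatives in the last $m$ arguments are bounded by $C/m$.

By (2) and Lemma 9, each argument $X$ satisfies $|X'|\le C2^{18m}$ and $|\partial_xX'|\le C2^{18m}D_m$. The chain rule gives $|\partial_xF'|\le Cm^2s^22^{18m}D_m$ and
$$|\partial_xF''|\le C\sum_j|\partial_xE_{j,z^j}''|+Cm^2s^2J^7D_m^2+Cm^3s^22^{36m}D_m .$$
The sum is bounded by Lemma 9(ii). The remaining expressions tend to zero, because $J\le Cm$, $s^2D_m^2\le Cm16^{-2m}$, $s^2D_m\le Cm/t$ and $2^{36m}\le t^{0.9}$. ∎

### 3.4 Proof of Theorem 3

Apart from $t$, the symbols of the last two subsections are now free. Let $\tau=t/1000$, and let $k=2^m$ be the largest power of two not exceeding $\tau/(\ln t)^2$. Put
$$q=\Big\lfloor\frac n{8k}\Big\rfloor,\qquad N=kq,\qquad\Omega=\sqrt{\frac\tau{Nm}},\qquad R=\min\{t^2,\sqrt q/20\}.$$
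Then $n/16\le N\le n/8$ and $c\ln t\le m\le1.5\ln t$. Since $\ln n\le t\le n$, we also have
$$R\ge c\ln n,\qquad R\sqrt q\,\Omega\ge cR\sqrt{\ln t}\ge c(\ln n)^{3/2}.\tag6$$

*Cells.* Attach an independent uniform variable to each observation, and order the pairs lexicographically. Use $N-1$ of them as a pilot sample. Those of ranks $q,2q,\dots,(k-1)q$ cut the ordered space into $k$ cells.

Let $p_i$ be the unknown probability of cell $i$, and let $\ell_i$ be the length of its projection to $[0,1]$, so that $\sum_i\ell_i=1$. Let $\nu_i\in\mathcal P_1$ be the empirical law of the $q-1$ pilot scores strictly inside the cell.

We use two standard properties of order statistics [21]. The vector $p$ is Dirichlet$(q,\dots,q)$. Given the cut points, the unordered samples in the cells are independent iid samples from the respective conditional laws.

Draw an independent $S\sim{\rm Gamma}(N)$. Then the $G_i=Sp_i$ are iid ${\rm Gamma}(q)$.

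Let $I$ range over the $k-1$ dyadic blocks of $\{1,\dots,k\}$ with $|I|\ge2$. Let $h_I$ equal $1$ on the first half of $I$, $-1$ on the second half, and zero elsewhere. For $y=(y_I)$ define
$$\nu(y)=\sum_i\Big(\frac1k+\sum_I\frac{y_Ih_{I,i}}{S|I|}\Big)\nu_i .$$
With $y_I^*=\langle h_I,G\rangle$ we have $\nu(y^*)=\sum_ip_i\nu_i$.

Let $\mathcal B$ be the box $|y_I|\le R_I:=R\sqrt{|I|q}$. If $S\in[N/2,2N]$ and $y\in\mathcal B$, each weight in $\nu(y)$ differs from $1/k$ by at most $5R/(k\sqrt q)\le1/(4k)$. In particular $\nu(y)\in\mathcal P_1$. By Bernstein's inequality and (6), the event
$$\mathcal G=\{S\in[N/2,2N],\ y^*\in\tfrac12\mathcal B\}$$
has probability at least $1-n^{-3}$.

Condition on the cut points, and replace the conditional laws in the cells by the pilot observations, one at a time. Lemma 5 gives
$$|\mathbb Ef(\nu(y^*))-f(\mu)|\le\mathbb E\sum_i\frac{\ell_ip_i^2}{q-1}\le\frac C{k^2q}\le C\frac{(\ln t)^2}{nt}.\tag7$$

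*Smoothing.* Suppose that $S\in[N/2,2N]$. Put $\varphi_i=Df(\nu(0))(\nu_i-\nu(0))$, so that $|\varphi_i|\le1$. Define
$$g(y)=f(\nu(y))-f(\nu(0))-Df(\nu(0))(\nu(y)-\nu(0))$$
on $\mathcal B$, and $g=0$ elsewhere. Lemma 5 gives $|g|\le7R^2/q\le\min\{1,t^5/n\}$. If $S\notin[N/2,2N]$, set $\varphi=0$ and $g=0$. Both $\varphi$ and $g$ are observable.

Let $\zeta$ have density proportional to $\prod_{j\ge1}\operatorname{sinc}^2(j^{-5/4}x/10)$, where $\operatorname{sinc}x=\sin x/x$. It is symmetric, and its characteristic function is supported in $[-1,1]$ because $\sum_jj^{-5/4}<5$. For large $|x|$, at least $c|x|^{4/5}$ factors are below $e^{-2}$. Hence $\Pr\{|\zeta|>x\}\le Ce^{-cx^{4/5}}$.

Let the $Z_I$ be independent copies of $\zeta/\Omega$, and put $\bar g(y)=\mathbb E_Zg(y+Z)$. By (6), $Z$ agrees with the centred truncation $\tilde Z_I=Z_I\mathbf 1\{|Z_I|\le R_I/2\}$ except with probability at most $n^{-3}$.

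Adding $\tilde Z_I$ to $y_I$ changes $\nu(y)$ by a measure of total variation at most $|Z_I|/S$. This measure is supported in an interval of length $\sum_{i\in I}\ell_i$, and these lengths sum to $m$. So on $\mathcal G$, Lemma 5 gives
$$|\bar g(y^*)-g(y^*)|\le\frac{Cm}{\Omega^2N^2}+2n^{-3}\le C\frac{(\ln t)^2}{nt}.$$
The complement of $\mathcal G$ contributes $O(n^{-3})$. Together with (7), this yields
$$\Big|\mathbb E\Big[f(\nu(0))+\sum_ip_i\varphi_i+\bar g(y^*)\Big]-f(\mu)\Big|\le C\frac{(\ln t)^2}{nt}.\tag8$$

*The estimator.* Take a Poisson$(S)$ number of fresh observations, assuming for the moment that enough are available. Given the pilot sample and $S$, their cell counts $Y_i$ are independent Poisson$(G_i)$ variables.

**Lemma 10** *Let $\lambda\in\mathbb R^k$ and $\theta\in(0,1]$ satisfy $q\sum_i\lambda_i^2\le\tau$ and $\theta\max_i\lambda_i^2\le1/2$. There is a complex polynomial $T_\lambda$, with coefficients continuous in $\lambda$, such that*
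$$\mathbb E|T_\lambda(Y)|^2\le2^{8\tau},\qquad\mathbb E\big|\mathbb E[T_\lambda(Y)\mid G]-e^{\mathrm i\langle\lambda,G\rangle}\big|^2\le e^{-2\theta\tau}.$$

Let $\gamma$ be uniform on $[-\Omega,\Omega]^{k-1}$, and put $\lambda(\gamma)=\sum_I\gamma_Ih_I$. Fourier inversion gives
$$\bar g(y^*)=\mathbb E_\gamma\big[\psi(\gamma)e^{\mathrm i\langle\lambda(\gamma),G\rangle}\big],$$
where $\psi$ is observable and obeys the deterministic bound
$$|\psi|\le\sup|g|\prod_I(R_I\Omega)\le t^{5+5(k-1)/2}/n\le e^{3\tau/\ln t}/n.\tag9$$
Orthogonality of the $h_I$ gives $q\sum_i\lambda_i^2\le qkm\Omega^2=\tau$. Also $\lambda_i^2\le m^2\Omega^2\le0.016\,m$. So Lemma 10 applies with $\theta=30/m$. Define
$$T=f(\nu(0))+\frac1S\sum_i\varphi_iY_i+\operatorname{Re}\mathbb E_\gamma\big[\psi(\gamma)T_{\lambda(\gamma)}(Y)\big].$$

By (9) and Lemma 10, $\mathbb ET$ differs from the expectation in (8) by at most $e^{-17\tau/\ln t}/n\le1/(nt)$. The last term of $T$ has $L^2$ norm at most $e^{3\tau/\ln t}2^{4\tau}/n\le e^{t/100}/n$.

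For the other terms we use the Dvoretzky–Kiefer–Wolfowitz inequality [22]. For a sample of size $M$ it states that $\Pr\{d_\infty(\hat\mu,\mu)>x\}\le2e^{-2Mx^2}$.

The cut points have equally spaced ranks, so $\nu(0)$ is within $C/N$ of the pilot empirical measure in $d_\infty$. Thus $\mathbb E(f(\nu(0))-f(\mu))^2\le C/n$.

The middle term of $T$ has conditional variance at most $2/N$. Since the cells are ordered, summation by parts bounds its conditional mean by
$$\Big|\sum_ip_i\varphi_i\Big|\le d_1(\nu(y^*),\nu(0))\le\max_j\Big|\sum_{i\le j}p_i-\frac jk\Big|.$$
The partial sums of $p$ are uniform order statistics, so the right side has second moment at most $C/n$. Using $e^t\le nv$, we obtain
$$\mathbb E(T-f(\mu))^2\le\frac Cn+\frac{3e^{t/50}}{n^2}\le\frac vn$$
when $v\ge v_0$ and $v_0$ is large enough.

Finally, drop the last two terms of $T$ if more than $7n/8$ fresh observations are requested. These terms vanish unless $S\le n/4$, and in that case the request has probability at most $e^{(e-1)n/4-7n/8}\le e^{-0.4n}$. By Cauchy–Schwarz, the expectation changes by at most $Ce^{n/100-n/5}$. The termwise $L^2$ bounds remain valid, and the estimator now uses at most $n$ observations. ∎

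## 4 Conclusion

For laws on $[0,1]$, large samples and variance allowances of at least $v_0/n$, the least bias under the three conditions of [1] has been determined up to absolute constants. The plug-in estimator is not optimal, but at polynomial variance its worst-case bias can be reduced only by a factor of order $\ln n/(\ln\ln n)^2$. Sharp constants, vector-valued scores and the class defined by the Kolmogorov condition alone are not treated here.

# Appendix

## A Proof of Lemma 5

Let $\kappa$ lie in the relative interior of the simplex, and let $a,a'$ be small with mass zero. Apply (c) with $\lambda=1/2$, $\nu=\kappa+2a$, $\mu=\kappa+2a'$ and $\mu'=\nu'=\kappa$. This gives
$$|f(\kappa+a+a')-f(\kappa+a)-f(\kappa+a')+f(\kappa)|\le\|a\|_1\|a'\|_{TV}.$$
The Hessians of mollifications of $f$ obey the same bound. By Arzelà–Ascoli, $f$ has a Lipschitz derivative, which extends to the closed simplex. The first bound on $Df$ follows from (b), and the second from Taylor's formula.

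For martingales supported by a fixed finite set, the linear terms have mean zero, and the last assertion follows by summation. In general, round all points to a finite grid. This preserves the martingale property and does not increase total variation. It changes $f$ and $d_1$ by at most twice the mesh, which we let tend to zero. ∎

## B Proof of Lemma 8

Drop the index $j$, and let $|x-y|$ denote distance on the circle. The multipliers of $A$ and $B$ are fixed smooth compactly supported functions of $k/D$. Poisson summation therefore gives
$$|\Phi(\xi,x)|+D^{-1}|\partial_x\Phi(\xi,x)|\le CD(1+D|\xi-x|)^{-3}.\tag{10}$$
Let $\Gamma(x,y)=D^{-2}\langle W\,\partial_x\Phi(\cdot,x)\,\Phi(\cdot,y)\rangle$. By (10),
$$|\Gamma(x,y)|\le\frac C{1+D|x-y|},\qquad|\partial_y\Gamma(x,y)|\le CD .$$
Replacing $W(\xi)$ by $W(x)$ and using (10) again gives
$$|\Gamma(x,x)|\le\tfrac12D^{-2}\big|\partial_x\langle\Phi(\cdot,x)^2\rangle\big|+CV/D.$$

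The polynomials $A^2$ and $B^2$ have degree below $64D$, so the grid averages of their translates do not depend on $x$. Moreover
$$AB=-A^0B^0\cos(56\pi Dx)$$
has frequencies of modulus between $19D$ and $37D$. Those of $\xi\mapsto u(\xi)(AB)(\xi-x)$ therefore lie between $14D$ and $42D$, and its grid average vanishes.

Thus only $\langle u^2B(\cdot-x)^2\rangle$ can depend on $x$, and its derivative is at most $C\rho^2D^2$. We may therefore take
$$\omega_j(x,y)=C\Big(\min\Big\{D_j|x-y|,\frac1{D_j|x-y|}\Big\}+\rho^2+\frac V{D_j}\Big).$$
The sum over $j$ is bounded because $D_j=16^jV$ and $m\rho^2=1/4$. ∎

## C Proof of Lemma 9

Write
$$E_{j,z}=\frac{h_j^2}{D_j}\sum_le^{-S_{j,l}}\varepsilon_{j,l},\qquad\varepsilon_{j,l}=\frac{\langle\eta_l(A_j*\sigma-u_{j,z}(B_j*\sigma))^2\rangle_j}{h_j^2D_j}\le2a_{j,l}.$$
All estimates below are uniform in $z$. Put $\vartheta_l(x)=(1+V|x-l/V|)^{-2}$, so that $\sum_l\vartheta_l\le C$. By (10),
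$$\big\langle\eta_l\big(\Phi(\cdot,x)^2+D_j^{-2}(\partial_x\Phi(\cdot,x))^2\big)\big\rangle_j\le CD_j\vartheta_l(x)^2 .$$
By Cauchy–Schwarz, $|a_{j,l}'(x)|$ and $|\varepsilon_{j,l}'(x)|$ are at most $C\vartheta_l(x)\sqrt{a_{j,l}}/h_j$. Their $x$-derivatives obey the same bound multiplied by $D_j$.

Let $g_{j,l}=\sum_{i\le j}2^{i-j}\sqrt{a_{i,l}}$. Since $1/h_i=2^{i-j}/h_j$, both $X=S_{j,l}$ and $X=\varepsilon_{j,l}$ satisfy
$$|X'(x)|+D_j^{-1}|\partial_xX'(x)|\le C\vartheta_l(x)\frac{g_{j,l}}{h_j},\qquad g_{j,l}^2\le2\sum_{i\le j}2^{i-j}a_{i,l}\le2S_{j,l}.\tag{11}$$

*(i)* Omitting indices, $E'=(h_j^2/D_j)\sum_le^{-S}(\varepsilon'-\varepsilon S')$. The assertion follows from (11), since $(1+S)\sqrt S\,e^{-S}$ is bounded.

*(ii)* We have
$$E''=\frac{h_j^2}{D_j}\sum_le^{-S}\big[\varepsilon''-\varepsilon S''-\varepsilon'\otimes S'-S'\otimes\varepsilon'+\varepsilon\,S'\otimes S'\big].$$
Lemma 8 with $W=W_j$ bounds the $x$-derivative of the first term by $2\omega_j$.

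For the second term take $W=\sum_le^{-S_{j,l}}\varepsilon_{j,l}\eta_l$, which is $V$-Lipschitz with values in $[0,2/e]$. Applying Lemma 8 at each scale $i\le j$ gives the bound $C\sum_{i\le j}4^{i-j}\omega_i$. Both of these bounds have bounded sums over $j$.

By (11), the $x$-derivatives of the three product terms are at most
$$C\sum_l\vartheta_l(x)(1+S_{j,l})e^{-S_{j,l}}g_{j,l}^2\le C\sum_l\vartheta_l(x)\sum_{i\le j}2^{i-j}a_{i,l}\,e^{-S_{i,l}/2}.$$
Their sum over $j$ is bounded as well, because $a_{i,l}=S_{i,l}-S_{i-1,l}$ implies
$$\sum_ia_{i,l}\,e^{-S_{i,l}/2}\le\int_0^\infty e^{-S/2}\,dS=2 .$$

*(iii)* We have
$$Z'=\frac1V\sum_le^{-S_{m,l}}S_{m,l}',\qquad Z''=\frac1V\sum_le^{-S_{m,l}}\big(S_{m,l}''-S_{m,l}'\otimes S_{m,l}'\big).$$
Since $Vh_m\ge1$, (11) and Lemma 8 give $|Z'|\le C$, $|\partial_xZ'|\le CD_m$ and $|\partial_xZ''|\le CD_m/(Vh_m^2)\le CD_m^2$.

The first two derivatives of $w\mapsto1/(w^2+J^{-3})$ are bounded by $CJ^6$. The bounds for $Y_j$ follow by differentiating its defining sum and using (10). ∎

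## D Proof of Lemma 10

Consider one coordinate first. The Laguerre polynomials, given by
$$\sum_aL_a(G)w^a=(1-w)^{-q}e^{-Gw/(1-w)},$$
form an orthogonal basis for the Gamma$(q)$ law, with $\mathbb EL_a^2=\binom{q+a-1}a$. Define polynomials $M_a$ by
$$M(w)=\sum_aM_a(Y)w^a=(1-w)^{-q}\Big(\frac{1-2w}{1-w}\Big)^Y .$$
Since $\mathbb E[z^Y\mid G]=e^{G(z-1)}$, we have $\mathbb E[M_a(Y)\mid G]=L_a(G)$.

Since $\mathbb Ez^Y=(2-z)^{-q}$, we have $\mathbb EM(w)M(w')=(1-2ww')^{-q}$ for small $w,w'$. So the $M_a$ are orthogonal, with $\mathbb EM_a^2=2^a\,\mathbb EL_a^2$.

With $w=-\mathrm i\lambda/(1-\mathrm i\lambda)$ we get $e^{\mathrm i\lambda G}=(1-w)^q\sum_aw^aL_a(G)$. Here $|w|^2=\lambda^2/(1+\lambda^2)$ and $|1-w|^2=1/(1+\lambda^2)$.

Multiply these expansions over the $k$ coordinates, and let $P_d$ be the component of $e^{\mathrm i\langle\lambda,G\rangle}$ of total Laguerre degree $d$. Then $\sum_d\mathbb E|P_d|^2=1$ and
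$$\sum_d(1+\theta)^d\,\mathbb E|P_d|^2=\prod_i(1-\theta\lambda_i^2)^{-q}\le e^{2\theta\tau}.$$
It follows that
$$\sum_{d>8\tau}\mathbb E|P_d|^2\le(1+\theta)^{-8\tau}e^{2\theta\tau}\le e^{-2\theta\tau}.$$

Obtain $T_\lambda$ from $\sum_{d\le8\tau}P_d$ by replacing every $L_a(G_i)$ with $M_a(Y_i)$. Its conditional expectation is $\sum_{d\le8\tau}P_d$. Its second moment is $\sum_{d\le8\tau}2^d\,\mathbb E|P_d|^2\le2^{8\tau}$. ∎
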